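# How Many Marginals Must Synthetic Data Preserve to Train Linear Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2024) showed that linear models can be trained on any synthetic dataset that preserves all low-order marginals of the real one. With $m$ features and $d$ features per marginal, this requires $\binom md$ marginals. We ask how many are needed.

We show that $\Theta(m)$ marginals are necessary and sufficient for both of their excess risk bounds, $O(1/\sqrt d)$ for Lipschitz losses and $O(1/d)$ for logistic regression. We then determine the value of additional marginals. With the best choice of $N\ge md$ marginals and $m\gg d^2$, the worst-case excess risk for Lipschitz losses is
$$\Theta\Big(1\big/\sqrt{d\cdot\min\{d,\ \ln(N/m)\}}\Big).$$
For the logistic and square losses the gain is polynomial in $N/m$. The lower bounds hold even when the marginals are preserved exactly.

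## 1 Introduction

A differentially private (DP) synthetic dataset can be released once and then used to train any number of models. Many generators, such as AIM (McKenna et al., 2022), measure a list of marginals with noise and construct data that fits the measurements. The list is called a *workload*.

**Guarantees from marginals.** Zhou et al. (2024) justified this approach without assumptions on the data. Suppose that, for every set of $d$ features, the real and synthetic datasets have nearly the same joint counts of those features and the label. Then training on the synthetic data gives excess empirical risk $O(1/\sqrt d)$ on the real data for Lipschitz losses, and $O(1/d)$ for the logistic loss. An $\ell_1$ error of $\nu$ in the counts adds $O((3m)^d\nu/n)$, where $n$ is the number of records.

**The size of the workload.** Their proof expands a polynomial of degree $d$ into monomials, so it uses every marginal of this order. Practical generators measure far fewer, since each measurement consumes privacy budget. This suggests the following question.

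> If only $N$ marginals of $d$ features may be preserved, and they are chosen as well as possible, what excess risk can be guaranteed?

### 1.1 Our Contributions

Write $N=Km$. The table gives the optimal worst-case excess risk for $d\ge 2$ and sufficiently large $m$.

| Loss | $K=1$ | Larger $K$ |
|---|---|---|
| Hinge, or worst Lipschitz loss | $\Theta(1/\sqrt d)$ | $\Theta\big(1/\sqrt{d\min\{d,\ln K\}}\big)$ for $K\ge d$ |
| Square | $\Theta(1/d)$ | $\Theta\big(1/(d\sqrt K)\big)$ |
| Logistic | $\Theta(1/d)$ | $\Omega\big(1/(d\sqrt K)\big)$ and $O\big(1/\sqrt{dK}+3^{-d}\big)$ |

- In Section 3.1, we recover both rates of Zhou et al. with $m$ marginals, and replace their factor $(3m)^d$ by $2$. We then give the upper bounds for larger workloads.
- In Section 3.2, we apply this to their private mechanism. The factor $m^{(3d+1)/2}$ in its error becomes $\sqrt m$.
- In Section 4, we prove lower bounds for every fixed workload and every way of using its marginals. Neither rate of Zhou et al. is possible with $o(m)$ marginals. For the hinge loss, $m\cdot\mathrm{poly}(d)$ marginals improve the rate only by a factor $\sqrt{\ln d}$, and the rate $1/d$ takes $m\cdot2^{\Theta(d)}$ marginals.

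Two gaps remain. For the hinge loss with $1<K<d$, our bounds can differ by a factor of at most $O(\sqrt{\ln d})$. For the logistic loss with large $K$, they differ by a factor $\sqrt d$ and by the term $3^{-d}$.

### 1.2 Related Work

Li et al. (2023) analyze downstream learning with Bayesian network generators. Their bounds either assume that the data has such a structure or grow exponentially with the dimension. Asiaee et al. (2026) bound the risk of predictors that use only a subset of features whose joint marginal is preserved. Boedihardjo et al. (2021) control marginals on average. Rosenblatt et al. (2026) control the Wasserstein error averaged over directions, by measuring moments of random projections in place of marginals. We know of no earlier trade-off between the number of marginals, their order and the excess risk.

The closest sparsification result is due to Bhattacharjee et al. (2024). They show that $O(m/\alpha^2)$ entries, placed along an expander, determine a positive semidefinite matrix with bounded entries to spectral error $\alpha m$. This is essentially our upper bound for the square loss at $d=2$.

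Vinayak et al. (2019) obtain the rate $1/\sqrt{t\ln N}$ for learning the distribution of biases of $N$ coins from $t$ tosses each. Our Lipschitz rate has the same form. Their limit comes from sampling noise, whereas our marginals are exact and may overlap arbitrarily.

We use several known techniques:

- Averaging over expander neighborhoods is a standard sampler (Goldreich and Wigderson, 1997).
- Unbiased estimation of approximating polynomials, and the dual use of matched moments, come from Lepski et al. (1999) and Cai and Low (2011). Han et al. (2018) give a localized form.
- Dagan and Feldman (2020) use mixtures of product distributions with matched moments as hard learning instances.
- Alon et al. (2003) and O'Donnell and Zhao (2018) turn approximately uniform marginals into exactly uniform ones by mixing, at a cost of $m^{\Theta(d)}$. Our main lower bound rests on a mixing correction for sparse workloads whose cost does not depend on $m$.

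## 2 Notation and Background

We write $[m]=\{1,\dots,m\}$ and assume $1\le d\le m$. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1 Data and Marginals

A dataset $D$ is a multiset of $n$ records $(x,y)$. Each of the $m$ features takes at most $l$ values in $[-1,1]$, and $y\in\{-1,1\}$. For $q\subseteq[m]$, the marginal $M_q(D)$ is the vector of counts of the values of $(x_q,y)$. The label is always included, so our $d$ corresponds to order $d+1$ in Zhou et al.

**Definition 2.1 (Workload).** A *$(d,N)$-workload* $Q$ is a family of at most $N$ subsets of $[m]$, each of size at most $d$. Two datasets of the same size are *$\nu$-close on $Q$* if $\|M_q(D)-M_q(D')\|_1\le\nu$ for all $q\in Q$. They *agree on $Q$* if this holds with $\nu=0$.

### 2.2 Learning Linear Models

We use the main normalization of Zhou et al., $W=\{w:\|w\|_2\le1/\sqrt m\}$. In particular $\|w\|_1\le1$ on $W$. Other radii amount to rescaling the loss. For a loss $\varphi:\mathbb R\to\mathbb R$, let
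$$L(w,D)=\frac1n\sum_{(x,y)\in D}\varphi(y\langle w,x\rangle),\qquad \mathrm{exc}(w,D)=L(w,D)-\min_{w'\in W}L(w',D).$$
We single out three 1-Lipschitz losses:

- the *hinge* loss $(\frac12-t)_+$, which is the usual hinge loss at twice the radius, rescaled;
- the *logistic* loss $\ln(1+e^{-t})$;
- the *square* loss $(1-t)^2/4$, continued linearly outside $[-1,1]$.

Let $D_r$ and $D_s$ be the real and synthetic datasets, and let $w_s$ be any minimizer of $L(\cdot,D_s)$ over $W$. The quantity in the table is
$$\mathcal E_\varphi(m,d,N)=\min_Q\ \sup\ \mathrm{exc}(w_s,D_r).$$
The minimum is over $(d,N)$-workloads. The supremum is over datasets $D_r,D_s$ of any common size that agree on $Q$, and over the choice of $w_s$.

### 2.3 Polynomial Approximation and Expanders

**Theorem 2.2 (Jackson; Bernstein).** Let $r\ge1$ be an integer.

(a) Every 1-Lipschitz function on $[-1,1]$ is uniformly within $C/r$ of a polynomial of degree at most $r$.

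(b) There are random variables $U_0,U_1\in[-1,1]$ with the same first $r$ moments and $\mathbb E|U_0|-\mathbb E|U_1|\ge c/r$.

Part (b) is the dual form of Bernstein's lower bound for approximating $|t|$; see Cai and Low (2011).

**Theorem 2.3 (Marcus et al., 2018).** For all integers $m,k\ge1$, there is a doubly stochastic $m\times m$ matrix $B_k$, with at most $k$ nonzero entries per row, such that $\|B_ku\|_2\le\frac2{\sqrt k}\|u\|_2$ whenever $\sum_iu_i=0$.

For $k\ge3$, this is the normalized biadjacency matrix of a bipartite Ramanujan multigraph. For $k\le2$, the identity matrix suffices.

### 2.4 Differential Privacy

A mechanism is $(\epsilon,\delta)$-DP if replacing one record can raise the probability $p$ of any output event to at most $e^\epsilon p+\delta$. The property is preserved by post-processing.

**Theorem 2.4 (Dwork and Roth, 2014).** Let $\epsilon,\delta\in(0,1)$. Adding independent Gaussian noise of standard deviation $\Delta_2\sqrt{2\ln(1.25/\delta)}/\epsilon$ to each entry of a query with $\ell_2$ sensitivity $\Delta_2$ is $(\epsilon,\delta)$-DP.

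## 3 Upper Bounds on the Excess Empirical Risk

### 3.1 Bounding the Risk via Few Marginals

In each theorem below the workload is independent of the data. The bound holds for all $D_r,D_s$ that are $\nu$-close on it.

**Theorem 3.1.** There is a $(d,m)$-workload such that, for every 1-Lipschitz loss,
$$\mathrm{exc}(w_s,D_r)\le\frac8{\sqrt d}+\frac{2\nu}n .$$
If in addition $\varphi'$ is $\beta$-Lipschitz, the first term may be replaced by $8\beta/d$. For the logistic loss this is $2/d$.

The workload consists of the neighborhoods in an expander. Each neighborhood gives an estimate of the margin $y\langle w,x\rangle$. For every record and every model, these estimates have the correct mean and variance $O(1/d)$. The proof is in Appendix A.1.

**Theorem 3.2.** For every integer $K\ge1$, there is a $(d,Km)$-workload such that, for every 1-Lipschitz loss,
$$\mathrm{exc}(w_s,D_r)\le\frac{C}{\sqrt{d\min\{d,\ln(2K)\}}}+\frac{C\sqrt K\,\nu}n .$$

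Here each marginal joins $O(r)$ smaller neighborhoods, where $r\approx\min\{d,\ln K\}$. Some of them locate the margin in a window of width about $\sqrt{r/d}$. The others give an unbiased estimate of a degree-$r$ approximation of the loss on that window. A union bound shows that $C^rm$ random choices work for all records, models and losses together. The proof is in Appendix A.2.

The logistic and square losses benefit much more from additional marginals.

**Theorem 3.3.** Let $K\ge1$ be an integer and $d\ge2$. For each of the following bounds, there is a $(d,Km)$-workload that attains it.

(a) For the square loss, $\mathrm{exc}(w_s,D_r)\le C\big(1/(d\sqrt K)+\nu/n\big)$.

(b) For the logistic loss, $\mathrm{exc}(w_s,D_r)\le C\big(1/\sqrt{dK}+3^{-d}+\nu/n\big)$.

The proof is in Appendix A.3.

### 3.2 DP Synthetic Data from Few Marginals

We run the mechanism of Zhou et al. on the smaller workload.

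**Mechanism 1.** Let $Q$ be the workload of Theorem 3.1.

1. For each $q\in Q$, form $\hat h_q$ by adding Gaussian noise of standard deviation $2\sqrt{m\ln(1.25/\delta)}/\epsilon$ to every entry of $M_q(D_r)$.
2. Output a dataset $D_s$ of size $n$ that minimizes $\max_{q\in Q}\|M_q(D_s)-\hat h_q\|_1$.

**Corollary 3.4.** For $\epsilon,\delta\in(0,1)$, Mechanism 1 is $(\epsilon,\delta)$-DP. With probability at least $1-p$, the bounds of Theorem 3.1 hold with
$$\nu=\frac{8\,l^d\sqrt{2m\ln(1.25/\delta)\ln(4ml^d/p)}}{\epsilon}.$$

The proof is in Appendix A.4. In our notation, the corresponding error term of Zhou et al. has $(3m)^dm^{(d+1)/2}$ in place of $\sqrt m$. As in their mechanism, Step 2 is an exhaustive search.

## 4 Lower Bounds on the Excess Empirical Risk

Say that a workload $Q$ has *ambiguity at least $\alpha$* for a loss if there are datasets $D_0,D_1$ with binary features that agree on $Q$ and satisfy
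$$\mathrm{exc}(w,D_0)+\mathrm{exc}(w,D_1)\ge\alpha\qquad\text{for every }w\in W.$$
Taking $D_r=D_0$ and $D_s=D_1$ then gives $\mathrm{exc}(w_s,D_r)\ge\alpha$. Moreover, any randomized procedure that maps the exact marginals to a model in $W$ has expected excess risk at least $\alpha/2$ on one of the two datasets. The datasets depend on $Q$, and we do not bound their size.

**Theorem 4.1.** Let $K\ge1$ and $m\ge Cd^2$. For the hinge loss, every $(d,Km)$-workload has ambiguity at least
$$\frac c{\sqrt{d\min\{d,\ln(2Kd)\}}}.$$

The proof starts from two mixtures of product distributions that favor different models and whose marginals differ by about $e^{-r}$. It then makes the marginals exactly equal.

Correcting one marginal at a time would cost a factor $N$ and put $\ln N$ in the bound. We instead correct, in a single step, a whole class of marginals that are far apart in the workload. Only $\mathrm{poly}(Kd)$ classes are needed, so $r\approx\ln(Kd)$ suffices. The details are in Appendix B.2.

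The next bound has no logarithm, and it also covers workloads with fewer than $m$ marginals.

**Theorem 4.2.** Let $K\ge1/d$ and $m\ge CKd^2$. Every $(d,Km)$-workload has ambiguity at least $c/(\sqrt d\,K^{1/4})$ for the hinge loss, and at least $c/(d\sqrt K)$ for the logistic and square losses.

The proof is in Appendix B.3. The condition on $m$ is needed: for $d\ge2$, a workload of $O(m^2/d^2)$ sets can cover all pairs of features, and it then determines the square loss exactly.

Combining Sections 3 and 4 gives our main result.

**Corollary 4.3.** Let $d\ge2$ and $m\ge Cd^2$. Then
$$\mathcal E_{\rm hinge}(m,d,m)=\Theta(1/\sqrt d),\qquad \mathcal E_{\rm logistic}(m,d,m)=\Theta(1/d).$$
For every integer $K\ge d$,
$$\mathcal E_{\rm hinge}(m,d,Km)=\Theta\Big(1\big/\sqrt{d\min\{d,\ln K\}}\Big).$$
For every integer $1\le K\le m/(Cd^2)$, we have $\mathcal E_{\rm square}(m,d,Km)=\Theta\big(1/(d\sqrt K)\big)$.

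## 5 Conclusions and Future Work

At every order, the number of marginals needed for the guarantees of Zhou et al. is linear in the number of features. At that size, their two rates are optimal. Further marginals give logarithmic gains for the hinge loss and polynomial gains for the logistic and square losses.

Three questions remain. (1) The two gaps stated in Section 1.1 are open. (2) Our lower bounds concern a workload fixed before the data. Workloads that are drawn at random after the data is fixed, or selected adaptively as in AIM, may do better. (3) The workloads of Theorems 3.2 and 3.3(b) are obtained by the probabilistic method, and explicit ones would be useful.

## A Proofs in Section 3

**Lemma A.1.** Suppose that for every $w\in W$ there are functions $f_j$, each depending only on $(x_q,y)$ for some $q\in Q$, such that
$$\Big|\varphi(y\langle w,x\rangle)-\varphi(0)-\sum_jf_j(x,y)\Big|\le\alpha\ \text{ for all }(x,y),\qquad\sum_j\|f_j\|_\infty\le M.$$
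If $D_r,D_s$ are $\nu$-close on $Q$, then $\mathrm{exc}(w_s,D_r)\le4\alpha+2M\nu/n$.

*Proof.* The averages of $f_j$ over the two datasets differ by at most $\|f_j\|_\infty\nu/n$. Hence $|L(w,D_r)-L(w,D_s)|\le2\alpha+M\nu/n$ for every $w\in W$. Apply this at $w_s$ and at a minimizer for $D_r$. ∎

**Local estimates of the margin.** Given $w\in W$ and a record, put $t=y\langle w,x\rangle$ and $u_i=m\,w_ix_iy$. The entries of $u$ have mean $t$ and mean square at most 1. Let $a=B_ku$. By Theorem 2.3 and double stochasticity,
$$\frac1m\sum_va_v=t,\qquad\frac1m\sum_v(a_v-t)^2\le\frac4k,\qquad\frac1m\sum_v\sup_{x,y}|a_v|\le\|w\|_1\le1.\tag{1}$$
The entry $a_v$ depends only on $y$ and the features in the support $\Gamma_k(v)$ of row $v$ of $B_k$.

### A.1 Proof of Theorem 3.1

Take $k=d$, $Q=\{\Gamma_d(v):v\in[m]\}$ and $f_v=(\varphi(a_v)-\varphi(0))/m$. By (1) and Cauchy–Schwarz, Lemma A.1 applies with $\alpha=2/\sqrt d$ and $M=1$.

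If $\varphi'$ is $\beta$-Lipschitz, then $|\varphi(a_v)-\varphi(t)-\varphi'(t)(a_v-t)|\le\beta(a_v-t)^2/2$. The linear terms sum to zero, so we may take $\alpha=2\beta/d$. ∎

### A.2 Proof of Theorem 3.2

We first construct a bounded correction to the bias of the estimate used above.

**Lemma A.2.** Let $\psi:\mathbb R\to\mathbb R$ be 1-Lipschitz, let $\sigma>0$, and let $r\ge1$ be an integer. There is a function $G:\mathbb R^{5r+2}\to[-C^r\sigma,C^r\sigma]$ with the following property. If $A_0,\dots,A_{5r+1}$ are i.i.d. and finitely supported, with any mean $t$ and variance at most $\sigma^2$, then
$$|\mathbb E\psi(A_0)+\mathbb EG(A_0,\dots,A_{5r+1})-\psi(t)|\le C\sigma/r.$$

*Proof.* **Locating the mean.** Let $k=4r+1$, and let $T$ be the median of $A_1,\dots,A_k$. Put $H=16\sigma$ and $Z=|T-t|/H$. If $Z>z$, at least $k/2$ of these variables are farther than $zH$ from $t$. By Chebyshev's inequality, for $z\ge1$,
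$$\Pr[Z>z]\le2^k(16z)^{-k}=(8z)^{-k}.$$
Integrating this tail gives
$$\mathbb E\big[Z^{2r}\mathbf 1\{Z>1\}\big]\le\frac{k}{k-2r}\,8^{-k}\le2\cdot8^{-k}.\tag{2}$$

**Approximating near $T$.** Let $p(z)=\sum_{j\le r}p_jz^j$ be the best uniform approximation of degree at most $r$ to $(\psi(T+Hz)-\psi(T))/H$ on $[-1,1]$. Its error is at most $C/r$ by Theorem 2.2(a), and $|p|\le2$ on $[-1,1]$. Its Chebyshev coefficients are therefore at most 4 in absolute value. The monomial coefficients of the $j$th Chebyshev polynomial have $\ell_1$ norm at most $(1+\sqrt2)^j$. Hence $\sum_j|p_j|\le7\cdot3^r$.

Define
$$Y=H\sum_{j=0}^rp_j\prod_{i=1}^j\frac{A_{k+i}-T}H,\qquad G_0=\psi(T)+Y-\psi(A_0).$$
By independence, $\mathbb E[Y\mid T]=Hp((t-T)/H)$. Thus $|\psi(T)+\mathbb E[Y\mid T]-\psi(t)|$ is at most $CH/r$ when $Z\le1$, and at most $8\cdot3^rHZ^{2r}$ when $Z>1$. By (2),
$$|\mathbb E\psi(A_0)+\mathbb EG_0-\psi(t)|\le C\sigma/r.$$

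**Clipping.** Given $T$, the factors $(A_{k+i}-T)/H$ are independent, and each has second moment at most $2\max\{1,Z\}^2$. Minkowski's inequality and (2) give $\mathbb EY^2\le C^r\sigma^2$. Also $|\psi(T)-\psi(A_0)|\le HZ+|A_0-t|$. So $\mathbb EG_0^2\le C_0^r\sigma^2$ for an absolute constant $C_0$.

Let $G$ be $G_0$ clipped at $\pm rC_0^r\sigma$. Clipping changes the mean by at most $\mathbb EG_0^2/(rC_0^r\sigma)\le\sigma/r$. ∎

*Proof of Theorem 3.2.* Let $r=\lfloor\min\{d/7,\ \ln K/\ln C_1\}\rfloor$ for a large absolute constant $C_1$. If $r=0$, then $\min\{d,\ln(2K)\}$ is bounded and Theorem 3.1 suffices. Otherwise put
$$k=\lfloor d/(7r)\rfloor,\qquad\sigma=4/\sqrt k,\qquad\gamma=\sigma/(2r).$$
Then $K\ge C_1^r$, $\gamma=O(1/\sqrt{dr})$ and $1/\gamma\le m$.

**A finite set of vectors.** Let $a=B_ku$, and let $\tilde a$ be $a$ with each entry rounded down to $\gamma\mathbb Z$. By (1), the entries of $\tilde a$ have mean within $\gamma$ of $t$ and standard deviation at most $\sigma/2+\gamma\le\sigma$.

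Let $t_0$ be $t$ rounded down to $\gamma\mathbb Z$. Then $(\tilde a-t_0\mathbf 1)/\gamma$ is an integer vector of $\ell_1$ norm at most $3rm$. There are at most $2^m\binom{3rm+m}m$ such vectors and at most $2m+2$ values of $t_0$. So, over all models and records, at most $(Cr)^m$ vectors $\tilde a$ occur.

**A finite set of losses.** We may assume $\varphi(0)=0$. On $[-1,1]$, the loss is within $2\gamma$ of a piecewise linear function $\psi$ with $\psi(0)=0$, breakpoints in $\gamma\mathbb Z$ and slopes $\pm1$. There are at most $4^m$ such functions. Extend each by constants outside $[-1,1]$, and let $G_\psi$ be given by Lemma A.2.

**The workload.** Draw $Km$ tuples $(v_0,\dots,v_{5r+1})$ of elements of $[m]$. The entry $v_0$ takes each value exactly $K$ times, and all other entries are independent and uniform. For each tuple, put $\bigcup_i\Gamma_k(v_i)$ in $Q$. This set has at most $(5r+2)k\le d$ elements. Consider
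$$\Phi=\frac1m\sum_v\psi(\tilde a_v)+\frac1{Km}\sum_{\text{tuples}}G_\psi(\tilde a_{v_0},\dots,\tilde a_{v_{5r+1}}).$$

Fix $\psi$ and $\tilde a$. Apply Lemma A.2 to uniformly sampled entries of $\tilde a$. It shows that $\mathbb E\Phi$ is within $C\gamma$ of $\psi(\frac1m\sum_v\tilde a_v)$. Hoeffding's inequality gives
$$\Pr[|\Phi-\mathbb E\Phi|>\gamma]\le2\exp\big(-Km/(8r^2C^{2r})\big).$$
For large $C_1$, this bound times the number $(Cr)^m$ of pairs $(\psi,\tilde a)$ is less than 1. Fix tuples for which $|\Phi-\mathbb E\Phi|\le\gamma$ for every pair.

Then $|\Phi-\varphi(t)|\le C\gamma$ for every loss, model and record. Each term of $\Phi$ depends only on $y$ and one set of $Q$. By (1), the sup norms of the terms sum to at most $1+\gamma+C^r\sigma=O(\sqrt K)$. Lemma A.1 completes the proof. ∎

### A.3 Proof of Theorem 3.3

**(a)** Let $k=\lfloor d/2\rfloor$ and $a=B_ku$. For each nonzero entry $(v,v')$ of $B_K$, put $\Gamma_k(v)\cup\Gamma_k(v')$ in $Q$. By (1) and Theorem 2.3,
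$$\Big|\frac1ma^\top B_Ka-t^2\Big|=\frac1m\big|(a-t\mathbf 1)^\top B_K(a-t\mathbf 1)\big|\le\frac8{k\sqrt K}.$$
Entrywise, $|a|\le\bar a:=B_k(m|w|)$. So the sup norms of the terms of this quadratic form sum to at most $\bar a^\top B_K\bar a/m\le1$. The linear term $t=\frac1m\sum_va_v$ is represented exactly. Now apply Lemma A.1.

**(b)** Draw $Km$ independent uniform tuples from $[m]^d$, and let $Q$ consist of their underlying sets. Put $\lambda=\sqrt{Kd}$. For each $j\le d$, cutting the tuples into blocks of length $j$ gives
$$N_j=Km\lfloor d/j\rfloor\ge m\lambda^2/(2j)$$
independent uniform $j$-tuples. By the usual volume argument, there is a set $\mathcal N\subseteq W$ of size at most $9^m$ with $W\subseteq\frac43\operatorname{conv}\mathcal N$.

Fix $w^1,\dots,w^j\in\mathcal N$ and $z^1,\dots,z^j\in\{-1,1\}^m$. For a random $j$-tuple $(i_1,\dots,i_j)$, let $\omega=\prod_h(m\,w^h_{i_h})$. Then $\mathbb E\omega^2\le1$. We keep only the light tuples, in the sense of Friedman et al. (1989), by using the variable
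$$\omega\,\mathbf 1\{|\omega|\le\lambda\}\prod_hz^h_{i_h}.$$
It is bounded by $\lambda$ and has variance at most 1. Its mean is within $1/\lambda$ of $\prod_h\langle w^h,z^h\rangle$. By Bernstein's inequality, its average over the $N_j$ tuples is within $Cj^2/\lambda$ of this product, except with probability $2e^{-5jm}$.

Since $\sum_{j\ge1}2\cdot18^{jm}e^{-5jm}<1$, some draw satisfies all these estimates together. They extend to $z^h\in[-1,1]^m$ by multilinearity. Taking $z^h=\operatorname{sign}(w^h)$ shows that the sup norms of the terms of each average sum to at most $Cj^2$.

Now set every $z^h=yx$ and take convex combinations over $\mathcal N$. For every $w\in W$, this represents $t^j$ with error $Cj^2(4/3)^j/\lambda$ and total sup norm $Cj^2(4/3)^j$.

The Taylor series of the logistic loss has radius of convergence $\pi$, so its $j$th coefficient is $O(3^{-j})$. Sum over $j\le d$ and discard the remaining terms. Lemma A.1 then applies with $\alpha=C(1/\lambda+3^{-d})$ and $M=C$. ∎

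### A.4 Proof of Corollary 3.4

The concatenated marginals have $\ell_2$ sensitivity at most $\sqrt{2m}$, so privacy follows from Theorem 2.4.

Each marginal has at most $2l^d$ entries. With probability at least $1-p$, every noise value is at most $\sqrt{2\ln(4ml^d/p)}$ standard deviations in absolute value. In that event $\|M_q(D_r)-\hat h_q\|_1\le\nu/2$ for all $q\in Q$. The dataset $D_s$ fits at least as well, so the two datasets are $\nu$-close on $Q$. ∎

## B Proofs in Section 4

### B.1 From Distributions to Ambiguity

It suffices to construct two probability distributions on $\{-1,1\}^{m+1}$ in place of datasets. The pairs of distributions that agree on $Q$ form a polytope defined by rational constraints, so rational pairs are dense in it. A rational pair is a pair of datasets of the same size. Also, $\mathrm{exc}(w,\cdot)$ is continuous, uniformly in $w$.

Fix a $(d,Km)$-workload $Q$. By averaging, there is a set $V$ of $\lfloor m/2\rfloor$ features, each of which lies in at most $2Kd$ sets of $Q$. Our records have $x_i=1$ for $i\notin V$, and $x_V=yz$ with $z\in\{-1,1\}^V$. For $w\in W$, write
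$$b=\sum_{i\notin V}w_i,\qquad s=\sum_{i\in V}w_i,\qquad X=\langle w_V,z\rangle.$$
The margin is $yb+X$, and $|X|\le1$. Every pair $(b,s)$ with $|b|\le1/2$ and $|s|\le1/3$ is attained by some $w\in W$ that is constant on $V$ and on its complement.

Say that laws $P_0,P_1$ of $z$ *agree* if they have the same marginal on $q\cap V$ for every $q\in Q$. Symmetrizing under $z\mapsto-z$ preserves agreement and the law of $|X|$. In the next two proofs we therefore assume that both laws are symmetric.

**Lemma B.1.** Let $0<g\le\mu\le1$. Suppose that $P_0,P_1$ agree and that, for all $w\in W$,
$$\mathbb E_{P_0}|X|\ge(\mu+g)|s|-\xi,\qquad\big|\mathbb E_{P_1}|X|-(\mu-g)|s|\big|\le\xi.$$
Then there are distributions $D_0,D_1$ that agree on $Q$ and whose excess hinge risks sum to at least $g/9-\xi$ at every $w\in W$.

*Proof.* Define $D_i$ as follows. With probability $2/3$, let $y=1$ and $z\sim P_i$. Otherwise let $y=-1$, and let $z$ have independent coordinates of mean $\mu$. The two distributions agree on $Q$.

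Put $\theta=\frac12-b$. The positive class contributes $\frac13(\theta+\mathbb E_{P_i}|\theta-X|)$ to the risk, and $\mathbb E_{P_i}|\theta-X|\ge\mathbb E_{P_i}|X|$ by symmetry. The negative class contributes at least $\frac13(1-\theta-\mu s)$. Hence
$$3L(w,D_i)\ge1+\mathbb E_{P_i}|X|-\mu s,$$
with equality when $b=1/2$.

For $D_0$, this gives $3L(w,D_0)\ge1+gs-\xi$. The choice $b=1/2$, $w_V=0$ attains $3L=1$.

For $D_1$, it gives $3L(w,D_1)\ge1-gs-\xi$. The choice $b=1/2$, $s=1/3$ attains $3L\le1-g/3+\xi$.

Adding the two excess risks cancels the terms in $s$ and proves the claim. ∎

**Lemma B.2.** Let $c_0=1/20000$ and $0<\rho\le1$. Suppose that $P_0,P_1$ agree and that, for all $w\in W$,
$$\mathbb E_{P_0}X^2\ge\rho s^2/4,\qquad\mathbb E_{P_1}X^2\le c_0\rho.$$
Then there are distributions $D_0,D_1$ that agree on $Q$ and whose excess risks sum to at least $c_0\rho$ at every $w\in W$, for both the logistic and the square loss.

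*Proof.* Both losses have $\varphi'(0)=-\frac12$ and $\frac16\le\varphi''\le\frac12$ on $[-1,1]$. Put $\mu=\rho/576$. In $D_i$, let $y$ be uniform. Independently, let $z=\mathbf 1$ with probability $\mu$, and let $z\sim P_i$ otherwise. By convexity and Taylor's theorem,
$$L(w,D_i)\ge\varphi(0)+\tfrac1{24}\mathbb E_{P_i}X^2-\tfrac12\mu s.$$

If $s\ge1/6$, comparison with $w=0$ gives
$$\mathrm{exc}(w,D_0)\ge s\,(\rho s/96-\mu/2)\ge\rho/6912.$$

If $s<1/6$, then $L(w,D_1)\ge\varphi(0)-\mu/12$. A model with $b=0$ and $s=1/3$ has risk at most $\varphi(0)+c_0\rho/4-5\mu/36$ on $D_1$. Hence
$$\mathrm{exc}(w,D_1)\ge\mu/18-c_0\rho/4\ge c_0\rho.\qquad∎$$

### B.2 Proof of Theorem 4.1

Replace each $q\in Q$ by $q\cap V$, and discard empty sets. Call a nonempty set $S\subseteq V$ *covered* if it lies in some $q\in Q$. Write $z^S=\prod_{i\in S}z_i$. Two laws agree exactly when they give $z^S$ the same mean for every covered $S$.

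**Lemma B.3 (Exact correction).** Let $R_0,R_1$ be laws on $\{-1,1\}^V$, and put $e_S=\mathbb E_{R_0}z^S-\mathbb E_{R_1}z^S$. Suppose that $\eta>0$ and $\sum_{S\subseteq q}e_S^2\le\eta^2$ for every $q\in Q$. Then there are laws $P_0,P_1$ that agree, with each $P_i$ within total variation distance $(2Kd^2)^2\eta$ of $R_i$.

*Proof.* **Local corrections.** Assign each covered $S$ to one set of $Q$ that contains it, and let
$$f_q(z_q)=\sum_{S\text{ assigned to }q}e_Sz^S .$$
Under the uniform measure, $f_q$ has mean zero, and $\mathbb E|f_q|\le\eta$ by Parseval's identity. Divide its positive and negative parts by $\eta$, and add the same nonnegative constant to both so that each has mean 1. This writes
$$f_q=\eta\,(F_{q,1}-F_{q,0}),$$
where $F_{q,0},F_{q,1}$ are probability densities with respect to the uniform measure on $\{-1,1\}^q$.

**Coloring.** Say that two sets of $Q$ *conflict* if some set of $Q$ meets both. Each set meets at most $2Kd^2$ sets, counting itself. So it conflicts with at most $(2Kd^2)^2$ sets, again counting itself. Greedy coloring gives conflicting sets different colors, using $\chi\le(2Kd^2)^2$ colors.

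Sets of one color are disjoint. For each color $\kappa$ and $i\in\{0,1\}$, let $T_{\kappa,i}$ be the law on $\{-1,1\}^V$ with density $\prod_{q\text{ of color }\kappa}F_{q,i}$.

**Cancellation.** Fix a covered $S$ and a color $\kappa$. By the definition of conflict, $S$ meets at most one set of that color. If $S$ lies inside such a set $q$, then
$$\eta\,\big(\mathbb E_{T_{\kappa,1}}z^S-\mathbb E_{T_{\kappa,0}}z^S\big)$$
is the coefficient of $z^S$ in $f_q$. Otherwise $S$ contains a coordinate outside all sets of color $\kappa$. That coordinate is uniform and independent of the others, so both means vanish.

Since $S$ was assigned exactly once,
$$\eta\sum_\kappa\big(\mathbb E_{T_{\kappa,1}}z^S-\mathbb E_{T_{\kappa,0}}z^S\big)=e_S .$$
Therefore the laws
$$P_i=\frac{R_i+\eta\sum_\kappa T_{\kappa,i}}{1+\eta\chi},\qquad i=0,1,$$
agree. Each is within total variation distance $\eta\chi$ of $R_i$. ∎

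*Proof of Theorem 4.1.* For a large absolute constant $C_2$, set
$$r=\min\{d,\ \lceil C_2\ln(2Kd)\rceil\},\qquad\tau=\sqrt{r/(e^3d)}.$$
Take $U_0,U_1$ from Theorem 2.2(b). Under $R_i$, draw $U_i$, and then draw the coordinates of $z$ independently with mean $\tau U_i$. Define $\mu$ and $g$ by
$$\mu+g=\tau\,\mathbb E|U_0|,\qquad\mu-g=\tau\,\mathbb E|U_1|.$$
Then $g\le\mu\le1$ and $g\ge c/\sqrt{dr}\ge c/d$.

Given $U_i$, the variable $X$ has mean $s\tau U_i$ and variance at most $1/m$. Hence
$$\big|\mathbb E_{R_i}|X|-|s|\,\tau\,\mathbb E|U_i|\big|\le1/\sqrt m.\tag{3}$$

Next, $e_S=\tau^{|S|}\big(\mathbb EU_0^{|S|}-\mathbb EU_1^{|S|}\big)$, which vanishes for $|S|\le r$. If $r=d$, the two laws already agree, and we take $P_i=R_i$. Otherwise, for every $q\in Q$,
$$\sum_{S\subseteq q}e_S^2\le4\sum_{j>r}\binom dj\tau^{2j}\le4\sum_{j>r}\Big(\frac{ed\tau^2}j\Big)^j\le4\sum_{j>r}e^{-2j}\le e^{-2r}.$$
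Lemma B.3 then gives laws $P_0,P_1$ that agree. For large $C_2$, their distance from $R_0,R_1$ is at most
$$(2Kd^2)^2e^{-r}\le(2Kd)^{4-C_2}\le g/36.$$

The assumption $m\ge Cd^2$ gives $1/\sqrt m\le g/36$. By (3) and $|X|\le1$, Lemma B.1 applies with $\xi=g/18$. The excess risks thus sum to at least $g/18\ge c/\sqrt{dr}$. ∎

### B.3 Proof of Theorem 4.2

Let $A$ be the matrix indexed by $V$ with $A_{ij}=1$ if $i=j$ or some $q\in Q$ contains both $i$ and $j$, and $A_{ij}=0$ otherwise. Its row sums are at most $1+2Kd(d-1)\le\Delta:=2Kd^2$. Put $\rho=\Delta^{-1/2}$.

Write $A=A_+-A_-$, where $A_\pm$ are the positive semidefinite parts in the spectral decomposition. Then
$$(A_+)_{ii}\le\sqrt{(A_+^2)_{ii}}\le\sqrt{(A^2)_{ii}}\le\sqrt\Delta .$$
So the diagonal matrix $\Lambda$ with entries $1-\rho(A_+)_{ii}$ is nonnegative. Define
$$\Sigma_0=\Lambda+\rho A_-+\rho\,\mathbf 1\mathbf 1^\top,\qquad\Sigma_1=\Lambda+\rho A_+ .$$
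Both matrices are positive semidefinite. Their difference $\rho(\mathbf 1\mathbf 1^\top-A)$ vanishes on the diagonal and on every block $(q\cap V)\times(q\cap V)$. In particular, both have unit diagonal.

Let $P_i$ be the law of the signs of a Gaussian vector with distribution $\mathcal N(0,\Sigma_i)$. A centered Gaussian vector is determined by its covariance, so $P_0$ and $P_1$ agree. We use the classical fact that standard Gaussians with correlation $\theta$ have sign correlation $\frac2\pi\arcsin\theta$.

**The law $P_0$.** Its Gaussian vector contains an independent summand $\sqrt\rho\,\zeta\mathbf 1$, where $\zeta\sim\mathcal N(0,1)$. Hence
$$\mathbb E_{P_0}|X|\ge|\mathbb E[X\operatorname{sign}\zeta]|=|s|\cdot\tfrac2\pi\arcsin\sqrt\rho\ge|s|\sqrt\rho/2.\tag{4}$$

**The law $P_1$.** By the power series of $\arcsin$, the matrix $\mathbb E_{P_1}zz^\top$ is a convex combination of entrywise powers of $\Sigma_1$. By Schur's inequality, entrywise multiplication by a correlation matrix does not increase the operator norm. Thus
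$$\|\mathbb E_{P_1}zz^\top\|\le\|\Sigma_1\|\le1+\rho\Delta\le2\rho\Delta,$$
and
$$\mathbb E_{P_1}X^2\le2\rho\Delta/m.\tag{5}$$

**Conclusion.** The assumption $m\ge CKd^2$ makes $2\Delta/m\le c_0$. By (4) and (5), Lemma B.2 applies and gives ambiguity $\Omega(\rho)$ for the logistic and square losses.

Lemma B.1 applies with $\mu=g=\sqrt\rho/4$ and $\xi=\sqrt{c_0\rho}\le\sqrt\rho/100$. It gives ambiguity $\Omega(\sqrt\rho)$ for the hinge loss. Substituting $\rho=1/(d\sqrt{2K})$ completes the proof. ∎
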